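# Near-square-root additive lower bounds for unit capacity integral routing in undirected graphs, with applications to channel width and throughput

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of joining given pairs of nodes of an undirected graph by paths so as to minimize the *width*, the largest number of paths through an edge. If the optimal fractional width in an $n$-node graph is $w=\Omega(\log n)$, randomized rounding gives width $w+O(\sqrt{w\log n})$. We show that the exponent $1/2$ in this error cannot be lowered. For every fixed $0<\gamma<1/2$ and all large $w$, we construct instances of size polynomial in $w$ that have fractional width $w$ and integral width more than $w+w^{1/2-\gamma}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm comes within an additive $w_{\min}^{1/2-\gamma}$ of the optimal integral width $w_{\min}$, even when $w_{\min}\ge n^c$ for a small constant $c=c(\gamma)>0$. In particular, the additive integrality gap and the additive hardness are $n^{\Omega(1)}$. The earlier bounds known to us for undirected graphs are below $\log\log n$. Both results hold in subgraphs of the two-layer grid. Under the same assumption, the maximum number of pairs that can be routed subject to integer capacities with minimum $u\ge n^c$ cannot be approximated within a factor $1-u^{-1/2-\gamma}$.

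## 1 Introduction

In the *integral routing* problem we are given an undirected graph and a list of pairs of nodes, called *wires*. We must choose one path for each wire so as to minimize the *width*, or congestion, which is the largest number of paths that share an edge. Allowing a wire to be split among several paths gives the unit-capacity concurrent flow problem. We write $w_{\min}$ and $w^*$ for the optimal integral and fractional widths, and $n$ and $m$ for the numbers of nodes and edges.

When $w^*=\Omega(\log n)$, the rounding method of Raghavan and Thompson [15, 14] finds a routing of width $w^*+O(\sqrt{w^*\log n})$. Klein, Plotkin, Stein and Tardos [13] reach width $w_{\min}+O(\sqrt{w_{\min}\log n})$ directly, by rerouting whole paths. One might hope to do much better in an undirected graph, where spare capacity can be used in either direction to bypass an overloaded edge. Indeed, the error is bounded by a constant on cycles [16] and on outerplanar graphs [3].

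In this paper we prove that the exponent $1/2$ is the right one for general undirected graphs.

**Theorem 1.1** For every $0<\gamma<1/2$ there is a constant $c>0$ such that, for all sufficiently large integers $w$, there is an undirected instance with $w^*=w\ge n^c$ and $w_{\min}>w+w^{1/2-\gamma}$.

The same error is forced on algorithms that do not use the flow relaxation.

**Theorem 1.2** For every $0<\gamma<1/2$ there is a constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a routing of width at most $w_{\min}+w_{\min}^{1/2-\gamma}$ on all undirected instances with $w_{\min}\ge n^c$.

Taking $\gamma=1/4$ rules out an additive error of $n^{c'}$, for an absolute constant $c'>0$. For smaller widths we come closer to the square root.

**Theorem 1.3** For every $A\ge1$ there is a constant $\delta>0$ and an infinite family of undirected instances with $w^*=w=\Theta(\log^A n)$ and $w_{\min}>w+\delta\sqrt w/\log^2w$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has additive error at most $\delta\sqrt{w_{\min}}/\log^2w_{\min}$ on all undirected instances with $w_{\min}=\Theta(\log^A n)$.

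| Width | Error achieved in [15, 13] | Lower bound in this paper |
|---|---|---|
| $w=\Theta(\log^A n)$, fixed $A\ge 1$ | $O(\sqrt{w\log n})$ | $\Omega(\sqrt w/\log^2w)$ |
| $w\ge n^{c}$, $c=c(\gamma)$ | $O(\sqrt{w\log w})$ | $w^{1/2-\gamma}$ |

Table 1: Worst-case additive error in undirected graphs. The lower bounds are unconditional as integrality gaps, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ as hardness results.

Theorem 1.1 also explains the *granularity condition* of [13], which moves flow in quanta of size about $\epsilon^2w^*/\log m$ in order to reach a $(1+\epsilon)$-approximation. On our instances, no flow whose path values are multiples of $1$ is such an approximation for $\epsilon=w^{-1/2-\gamma}$. Hence $\epsilon^2$ cannot be replaced in that condition by $\epsilon^{a}$ for any fixed $a<2$.

We give two applications. The first is to channel width in VLSI, the original motivation for the problem.

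**Theorem 1.4** Theorems 1.1–1.3 hold for graphs of maximum degree three that are subgraphs of a two-layer rectangular grid.

The second is to the *throughput* problem, in which edges have integer capacities and we route as many wires as the capacities allow. If the smallest capacity is $u$, randomized rounding routes a $1-O(\sqrt{(\log n)/u})$ fraction of the optimum [15, 14].

**Theorem 1.5** For every $\gamma>0$ there is a constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the throughput within a factor $1-u^{-1/2-\gamma}$ on all undirected instances with $u\ge n^c$.

Earlier lower bounds concern the approximation ratio when the optimum is small. For directed graphs, Chuzhoy, Guruswami, Khanna and Talwar [8] proved hardness $\Omega(\log n/\log\log n)$. For undirected graphs, Andrews and Zhang [5] and Andrews et al. [4] reached $\Omega(\log\log n/\log\log\log n)$. We know of no larger additive bound for undirected graphs.

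The difficulty in an undirected graph is to keep wires on the paths intended for them. The proofs in [5, 4] do this by making short cycles rare. However, a fractional routing on paths of at most $L$ edges can be rounded with error $O(L)$, by a theorem of Karp et al. [12]. A polynomial gap therefore needs polynomially long paths, while every graph of minimum degree three has cycles of length $O(\log n)$.

Our approach permits short cycles and asks instead that the intended paths be *rigid*: a path that is only slightly longer than an intended one differs from it in few edges. We obtain rigidity by adapting constructions from the theory of spanners and shortcuts. These are the convex lattice paths and alternating product of Hesse [11], Coppersmith and Elkin [9] and Abboud and Bodwin [1], and the recursive substitution of Abboud, Bodwin and Pettie [2].

At the bottom of the recursion we place randomly wired butterflies. They make every signing of the paths leave an average imbalance of nearly $\sqrt w$ on an edge, and rigidity shows that rerouting cannot remove it. The discrepancy of fixed systems of shortest paths was studied by Bodwin et al. [6]. The idea of amplifying the hardness of set splitting by a system of high discrepancy is due to Charikar, Newman and Nikolov [7].

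Our constant $c(\gamma)$ is exponentially small in $1/\gamma$. We do not determine whether the factor $\sqrt{\log n}$ in the upper bound is needed.

## 2 Preliminaries and Definitions

Graphs are undirected and simple, paths are simple, and logarithms are to base two. We identify a path $P$ with its set of edges, so $|P|$ is its length and $P\triangle R$ is a symmetric difference. Several wires may have the same ends. The *distance* of a wire is the distance between its ends. The *load* $f(e)$ of a routing on an edge $e$ is the number of its paths that use $e$. For a function $g$ on the edges, $|g|_1=\sum_e|g(e)|$.

A graph is *layered of depth $L$* if its nodes are divided into layers $0,\dots,L$ and every edge joins consecutive layers. A path from layer $0$ to layer $L$ that traverses $j$ edges backward has length $L+2j$.

Our reduction starts from *set splitting*. An instance consists of $N$ sets, each with four distinct elements. An assignment of signs $\pm1$ to the elements *balances* a set if the signs in the set sum to zero. The instance is *satisfiable* if some assignment balances every set. It is *$\eta$-unsatisfiable* if every assignment leaves at least $\eta N$ sets unbalanced. We use the following theorem of Guruswami [10], in its bounded-occurrence form (see [7, 17]).

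**Theorem 2.1** There are constants $\beta$ and $\eta>0$ such that it is NP-hard to distinguish satisfiable from $\eta$-unsatisfiable instances in which each element lies in at most $\beta$ sets.

We also use two standard inequalities. The Paley–Zygmund inequality states that $\Pr(Z\ge\theta\,\mathbf EZ)\ge(1-\theta)^2(\mathbf EZ)^2/\mathbf EZ^2$ for $Z\ge0$ and $0<\theta<1$. The Chernoff bound states that a sum of independent variables in $[0,Y]$ with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8Y)}$.

## 3 Rigidity conditions

In this section we give conditions under which it suffices to consider routings along prescribed paths. Suppose each wire has a nonempty family of shortest paths, called its *canonical* paths. A routing is *canonical* if it routes every wire on a canonical path. Let $cap$ be a nonnegative function on the edges. The *rigidity conditions* with parameter $K$ are the following.

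**R1)** The sum $\sum_e cap(e)$ equals the total distance of the wires.

**R2)** For every wire and every path $R$ between its ends, the wire has a canonical path $P$ with
$$|R\triangle P|\le K(|R|-|P|). \tag{1}$$

The first condition leaves no capacity for detours. The second says that a path far from all canonical paths must make a long detour. We call a single path $P$ *$K$-rigid* if (1) holds for every path $R$ with the same ends. Such a path is the unique shortest path between its ends.

**Lemma 3.1** A path consisting of one edge is 3-rigid.

*Proof:* Any other path with the same ends has $t\ge2$ edges, and $t+1\le3(t-1)$. ∎

**Theorem 3.2** Suppose R1 and R2 hold. Let $f$ be the load of a routing of some of the wires, let $\Lambda$ be the total distance of the omitted wires, and let $\Phi=\sum_e\max\{0,f(e)-cap(e)\}$. Then there is a canonical routing whose load $f'$ satisfies
$$|f'-cap|_1\le(K+2)(\Phi+\Lambda).$$

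*Proof:* Let $X\ge0$ be the total amount by which the lengths of the chosen paths exceed the distances of their wires. By R1, $\sum_e(f(e)-cap(e))=X-\Lambda$. Hence $X\le\Phi+\Lambda$, and
$$|f-cap|_1=2\Phi-(X-\Lambda)\le2\Phi+\Lambda.$$
Replace each chosen path by the canonical path given by R2, and give each omitted wire any canonical path. The resulting load satisfies $|f'-f|_1\le KX+\Lambda$. The triangle inequality completes the proof. ∎

## 4 Generic construction

In this section we build the graph on which all our results rest. It has a family of rigid paths whose signed loads cannot cancel. Butterflies supply the second property, provided each path passes through polynomially many of them. A product operation lengthens the paths by a factor of about $b$ and needs a rigidity parameter of about $b$. When the product is repeated, the lengths multiply but the rigidity parameter stays the same.

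Throughout, $w$ is a sufficiently large integer and $h$ is an integer with $1\le h\le\frac12\log w$. Let $\rho$ be the largest even integer with $2^{\rho-1}\le w/8$, and set
$$q=2^{\rho-1},\qquad b=\lceil10\,q^{3/h}\rceil,\qquad K=b(\rho+1). \tag{2}$$
Then $w/32<q\le w/8$, $h\le\rho$, and $K=O(w^{3/h}\log w)$.

A *harness* is a layered graph of depth $L\ge\rho$ with $D$ *inputs* in layer $0$ and $D$ *outputs* in layer $L$, each numbered $1,\dots,D$. It comes with a family of paths of length $L$ from inputs to outputs, called *lines*, such that:

**H1)** Every line is $K$-rigid.

**H2)** Every input and output is an end of exactly $q$ lines, and every node lies on at most $2q$ lines.

**H3)** The number of edges is at most $4/q$ times the total length of the lines.

By H1, a line is determined by the numbers $(a,a')$ of its input and output. The set $B$ of these pairs is the *pattern* of the harness. We regard it as a $q$-regular bipartite graph.

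### 4.1 Switches

A *switch* has layers $0,\dots,\rho$, each a copy of $\{0,1\}^\rho$. A string is joined to the two strings of the next layer obtained by deleting its first bit and appending a bit. There is exactly one path of length $\rho$ from a string $\xi$ in layer $0$ to a string $\xi'$ in layer $\rho$. Its nodes are the successive windows of $\rho$ bits in the concatenation $\xi\xi'$.

Identify $\{1,\dots,q\}$ with $\{0,1\}^{\rho-1}$, and choose bits $r_a$ and $r'_a$ for each $a$ in this set. Input $a$ is the string $a\,r_a$, and output $a'$ is the string $r'_{a'}\,a'$. The lines are the $q^2$ paths of length $\rho$ from inputs to outputs.

**Lemma 4.1** For every choice of the bits, a switch is a harness whose pattern is complete bipartite.

*Proof:* If a path $R$ has the same ends as a line $P$ and $R\ne P$, then $x=|R|-\rho\ge2$. So $|R\triangle P|\le2\rho+x\le(\rho+1)x$, which gives H1. Each node lies on $2^\rho=2q$ paths of length $\rho$ from the first layer to the last, which gives H2. There are $4q\rho$ edges and the lines have total length $q^2\rho$, which gives H3. ∎

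### 4.2 A product that preserves rigidity

A *frame* is a graph $F$ without isolated nodes, whose nodes are divided into levels $1,\dots,t$, where $2\le t\le b$. Its edges are partitioned into *tracks*. Each track is a path $C_1,\dots,C_t$ with $C_\tau$ in level $\tau$, and is the only path of length $t-1$ between its ends.

Let $H$ be a harness with depth $L$, pattern $B$ and $D$ inputs. Set $M=tD^2$ and $\lambda=\lceil L/h\rceil$. We define a graph $F\circ H$.

For each node $C$ of $F$ and each $p\in\mathbf Z_M^4$, take a copy $H(C,p)$ of $H$. In odd levels, the inputs of a copy are its *entries* and the outputs are its *exits*. In even levels the copy is reversed and these roles are exchanged. For $1\le x\le D$, put
$$s_\tau(x)=\begin{cases}(x,x^2,0,0)&\text{if $\tau$ is odd,}\\(0,0,x,x^2)&\text{if $\tau$ is even.}\end{cases}$$
For every edge $CC'$ of $F$ from level $\tau$ to level $\tau+1$, every $p$ and every $x$, join exit $x$ of $H(C,p)$ to entry $x$ of $H(C',p+s_\tau(x))$ by a new path of length $\lambda$. We call this path a *connector* with *label* $x$. The resulting graph is layered. Since $L\ge h$, its depth is
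$$L'=tL+(t-1)\lambda\le tL(1+2/h). \tag{3}$$

Let $I=B\times\mathbf Z_M^4$. For a track $v=(C_1,\dots,C_t)$ and an index $i=((a,a'),p)\in I$, we define a *line* $P_{v,i}$ of $F\circ H$. It starts at input $a$ of $H(C_1,p)$ and visits one copy for each node of $v$. It crosses each copy along the line $(a,a')$, and moves between copies on connectors labeled $a',a,a',\dots$ in turn.

Write $H(C_\tau,p_\tau(i))$ for the copy visited in level $\tau$. The position $p_\tau(i)$ does not depend on $v$, and $p_\tau(i)-p$ depends only on $a$, $a'$ and $\tau$. Therefore, for each $\tau$,
$$i\mapsto((a,a'),p_\tau(i))\quad\text{is a bijection from } I \text{ to } B\times\mathbf Z_M^4. \tag{4}$$
It follows that, for each track $v$ through $C$, every line of $H(C,p)$ is contained in exactly one line $P_{v,i}$. It also follows that every connector lies on exactly $q$ lines.

**Lemma 4.2** The graph $F\circ H$ and its lines satisfy H1 and H3. If $F$ is a single track, then $F\circ H$ is a harness with $t^4D^9$ inputs.

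*Proof:* Let $P=P_{v,i}$, let $R$ be a path with the same ends, and let $x=|R|-L'$. Whenever $R$ enters a connector, it traverses all of it.

First suppose that $R$ traverses some connector backward. Then $x\ge2\lambda$, and so
$$|R\triangle P|\le2L'+x\le(L'/\lambda+1)\,x\le t(h+1)\,x\le Kx.$$

Otherwise $R$ visits exactly one copy in each level. The corresponding nodes of $F$ form a path of length $t-1$ with the same ends as $v$, and hence they form $v$. Let $x_1,\dots,x_{t-1}$ be the labels of the connectors on $R$. Since $R$ and $P$ start in the same copy and end in the same copy,
$$\sum_{\tau\text{ odd}}x_\tau\equiv\sum_{\tau\text{ odd}}a',\qquad\sum_{\tau\text{ odd}}x_\tau^2\equiv\sum_{\tau\text{ odd}}a'^2\pmod M.$$
All four sums lie in $[0,M)$, so these congruences are equalities. They imply $\sum_{\tau\text{ odd}}(x_\tau-a')^2=0$. In the same way, $x_\tau=a$ for even $\tau$. Thus $R$ and $P$ use the same connectors, and their parts in each copy have the same ends. Adding inequality (1) over the $t$ copies gives $|R\triangle P|\le Kx$. This proves H1.

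Property H3 holds within each copy and within each connector, and so it holds in total. Finally, suppose $F$ is a single track. Take the entries in level $1$ as inputs and the exits in level $t$ as outputs. There are $DM^4=t^4D^9$ of each, and H2 follows from (4). ∎

The construction and the proof apply unchanged when the graphs $H(C,p)$ are different harnesses with a common depth and pattern.

### 4.3 Bounding the imbalance from below

Let $H_0$ be a switch whose bits are independent and uniformly random. Let $H_{j+1}=F\circ H_j$, where $F$ is a single track with $b$ nodes and the copies of $H_j$ are sampled independently. The random bits affect only the interiors of the switches. In particular, they do not affect the patterns, or which line of $H_h$ contains the line $(a,a')$ of a given switch.

By Lemma 4.2, $H_h$ is a harness. Each of its lines passes through $b^h$ switches, and each line of a switch is contained in exactly one line of $H_h$. The number $D_j$ of inputs of $H_j$ satisfies $\sqrt b\,D_{j+1}=(\sqrt b\,D_j)^9$. Together with (3), this bounds the depth $L_h$ and the number of inputs:
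$$L_h\le e^2\rho\,b^h,\qquad D_h\le(\sqrt b\,q)^{9^h}=w^{O(9^h)}. \tag{5}$$
By H3, the size of $H_h$ is $w^{O(9^h)}$.

For a function $z$ on the lines, write $z(e)$ for the sum of $z(P)$ over the lines $P$ that contain $e$. Call $H_h$ *sensitive* if, for every $s$, every function $z$ from its lines to $\{-4,\dots,4\}$ with exactly $s$ nonzero values satisfies
$$\sum_e|z(e)|\ge\frac{s\,b^h}{64\sqrt{2q}}. \tag{6}$$

**Theorem 4.3** The harness $H_h$ is sensitive with probability at least $19/20$.

*Proof:* Fix $z$ with $s\ge1$ nonzero values. Consider one switch, and let $z_{aa'}$ be the value of $z$ on the line of $H_h$ that contains its line $(a,a')$.

Divide the pairs $(a,a')$ into *blocks* according to the last $\rho/2-1$ bits of $a$ and the first $\rho/2-1$ bits of $a'$. There are $q/2$ blocks, and each is a product set of $2q$ pairs. The node of line $(a,a')$ in layer $\rho/2$ consists of the bits that define its block, together with $r_a$ and $r'_{a'}$. So each block has four nodes of its own in this layer. The quantity
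$$X=\sum_{(a,a')\in\text{block}}(-1)^{r_a+r'_{a'}}z_{aa'}$$
is a signed sum of the values $z(e)$ on the eight edges that enter these four nodes. Hence $\sum_e|z(e)|$ is at least the sum of $|X|$ over all blocks of all switches.

Suppose a block has $s'\ge1$ nonzero entries. Then $\mathbf EX^2=\sum z_{aa'}^2\ge s'$. To bound the fourth moment, put $U_a=\sum_{a'}(-1)^{r'_{a'}}z_{aa'}$, with the sum taken within the block. A linear form in independent uniform signs has fourth moment at most three times the square of its second moment. Applying this fact twice, along with the Cauchy–Schwarz inequality, we get
$$\mathbf EX^4\le3\,\mathbf E\Big(\sum_aU_a^2\Big)^2\le3\Big(\sum_a\sqrt{\mathbf EU_a^4}\Big)^2\le9\,(\mathbf EX^2)^2.$$
By the Paley–Zygmund inequality with $Z=X^2$ and $\theta=1/4$, we have $|X|\ge\sqrt{s'}/2$ with probability at least $1/16$. Since $s'\le2q$,
$$\mathbf E\min\{|X|,\sqrt{2q}\}\ge\frac{\sqrt{s'}}{32}\ge\frac{s'}{32\sqrt{2q}}.$$

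For each switch, add $\min\{|X|,\sqrt{2q}\}$ over its blocks. These sums are independent, and each is at most $Y=(q/2)\sqrt{2q}$. Every line passes through $b^h$ switches, so their total mean $\mu$ is at least $sb^h/(32\sqrt{2q})$. By the Chernoff bound and (2), inequality (6) fails with probability at most
$$e^{-\mu/(8Y)}\le e^{-sb^h/(256q^2)}\le e^{-s\,10^hq/256}.$$

There are $qD_h$ lines, and hence at most $(8qD_h)^s$ choices of $z$ with $s$ nonzero values. By (5), this number is $e^{O(s\,9^h\log q)}$. Summing over $s\ge1$ bounds the failure probability by $1/20$ once $q$ exceeds an absolute constant. ∎

## 5 Routing lower bounds

In this section we turn a set splitting instance into a routing instance. Each wire will have two canonical paths, and the choice between them will be the sign of a variable. A violated constraint will give a nonzero value of $z$ in a copy of $H_h$.

Fix constants $\beta$ and $\eta>0$. Consider an instance with $N$ sets in which each element lies in at most $\beta$ sets. By discarding unused elements and listing every set twice, which doubles $N$ and $\beta$, we may assume that each element lies in at least two sets.

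For an element $x$ that lies in $d$ sets, introduce *variables* $x_1,\dots,x_{2d}$, with subscripts read modulo $2d$. We form three levels of *constraints*. Each constraint is a set of variables that is to be balanced.

- Level 1 contains the pairs $\{x_{2j-1},x_{2j}\}$.
- Level 2 contains an odd and an even version of each original set. If the set is the $j$th one containing $x$, its odd version uses $x_{2j-1}$ and its even version uses $x_{2j}$.
- Level 3 contains the pairs $\{x_{2j},x_{2j+1}\}$.

There are $8N$ variables, and each lies in one constraint of each level. Let $F$ have a node for each constraint and, for each variable, a track through its three constraints. We identify a variable with its track.

**Lemma 5.1** The graph $F$ is a frame. If the instance is satisfiable, some assignment to the variables balances all constraints. If it is $\eta$-unsatisfiable, every assignment violates at least $\eta N/\beta$ constraints.

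*Proof:* A constraint in level 2 contains at most one variable of each element, so different tracks share no edge. The ends of track $x_j$ are the two pairs that contain $x_j$, and since $2d\ge4$ they have no other variable in common. A constraint in level 2 that meets both pairs must therefore contain $x_j$. So $F$ is a frame.

Given an assignment that balances all the sets, give the odd variables of $x$ the sign of $x$ and the even variables the opposite sign. This balances all constraints. Conversely, given an assignment to the variables, give $x$ the sign of $x_1$. A set can then be unbalanced only if its odd version is violated or one of its elements has a violated pair. Each violated constraint thus accounts for at most $\beta$ sets. ∎

Sample $H=H_h$ once, and form $F\circ H$ from identical copies of it. Its depth is $L'=O(\rho b^h)$. Attach a new path of length $L'$, called a *lead*, to every entry in level 1 and every exit in level 3. Extend each line $P_{v,i}$ along the leads at its two ends. We call the result a *sheet*.

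The graph $G$ consists of two identical sheets, marked $+$ and $-$, with the free ends of corresponding leads identified. It is layered of depth $3L'$. For each variable $v$ and each $i\in I$, the two copies $P^+_{v,i}$ and $P^-_{v,i}$ of the extended line have the same ends. We create a *long wire* between these ends, with these two canonical paths. There are $k=8N|I|$ long wires, of total distance $T=3L'k$.

Let $cap(e)$ be half the number of canonical paths through $e$. This number is $q$ on a connector between copies of $H$, and $2q$ on a lead. Inside $H(C,p)$ it is $|C|\in\{2,4\}$ times the number of lines of $H$ through the edge. Thus $cap(e)$ is an integer, and $cap(e)\le4q$. Likewise, at most $8q$ long wires have a canonical path through any given node. By H3 and the count on the leads,
$$m\le8T/q. \tag{7}$$

**Lemma 5.2** The long wires and $cap$ satisfy the rigidity conditions with parameter $K$.

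*Proof:* Condition R1 holds by the definition of $cap$. For R2, let $R$ join the ends of a long wire, and let $x=|R|-3L'$. If $R$ traverses a lead backward, then $x\ge2L'$, and either canonical path $P$ satisfies $|R\triangle P|\le6L'+x\le4x\le Kx$. Otherwise $R$ consists of a lead, a path in one of the two copies of $F\circ H$, and another lead. In this case Lemma 4.2 gives (1) for the canonical path in that sheet. ∎

A canonical routing is described by a sign $y(v,i)$ for each long wire. Let $f_y$ be its load. For an edge $e$ of the sheet, let $y(e)$ be the sum of $y(v,i)$ over the lines $P_{v,i}$ through $e$. The two copies of $e$ have loads $cap(e)\pm y(e)/2$, and so
$$|f_y-cap|_1=\sum_e|y(e)|. \tag{8}$$

**Lemma 5.3** If the instance is satisfiable, some canonical routing has $f_y=cap$. If it is $\eta$-unsatisfiable and $H$ is sensitive, every canonical routing has
$$|f_y-cap|_1=\Omega\Big(\frac{T}{\sqrt q\,\log q}\Big).$$

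*Proof:* Consider a copy $H(C,p)$. By (4), each of its lines corresponds to one index $i$, and is contained in exactly the lines $P_{v,i}$ with $v\in C$. Define $z$ on this line to be $\sum_{v\in C}y(v,i)$. Then $|z|\le4$, and $y(e)=z(e)$ on the edges of the copy.

Suppose the assignment $\bar y$ balances all constraints. The pattern $B$ of $H$ is a union of $q$ disjoint perfect matchings, and $q$ is even. Let $\chi$ be $+1$ on half of these matchings and $-1$ on the others. For $i=((a,a'),p)$, set $y(v,i)=\bar y(v)\chi(a,a')$. Then $z=0$ in every copy. On a lead or a connector between copies, the lines of any one variable that use it correspond to the $q$ edges of $B$ at one node, so their signs cancel. Hence $y(e)=0$ on every edge.

Now suppose the instance is $\eta$-unsatisfiable, and let $y$ be arbitrary. The nonzero values of $z$, over all copies, correspond to the pairs $(C,i)$ such that the assignment $y(\cdot,i)$ violates $C$. By Lemma 5.1 there are at least $\eta N|I|/\beta=\Omega(k)$ such pairs. Adding (6) over the copies shows that (8) is $\Omega(kb^h/\sqrt q)$. Since $T=O(k\,b^h\log q)$, the lemma follows. ∎

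To make the capacities uniform, we add $w-cap(e)$ *short wires* between the ends of each edge $e$. Their canonical path is $e$ itself.

**Theorem 5.4** The resulting instance has size $Nw^{O(9^h)}$ and can be sampled in time polynomial in its size. It has $w^*=w$. If the set splitting instance is satisfiable, then $w_{\min}=w$. If it is $\eta$-unsatisfiable, then with probability at least $19/20$,
$$w_{\min}\ge w+\Omega\Big(\frac{w^{1/2-3/h}}{\log^2w}\Big),$$
where the constant depends only on $\beta$ and $\eta$.

*Proof:* The bounds on size and time follow from (5). Dividing each long wire equally between its canonical paths, and routing each short wire on its edge, gives load $w$ everywhere. All these paths are shortest paths, so the total distance of the wires is $wm$. Hence $w^*=w$. In the satisfiable case, Lemma 5.3 gives an integral routing with the same load.

In the unsatisfiable case, assume that $H$ is sensitive, and consider a routing of width $w+\Delta$. By Lemmas 3.1 and 5.2, the long and short wires together satisfy the rigidity conditions with the constant capacity $w$. Apply Theorem 3.2 with $\Lambda=0$ and $\Phi\le\Delta m$. The canonical routing it gives has load $f_y+w-cap$ for some $y$. By Lemma 5.3 and (7),
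$$\Omega\Big(\frac T{\sqrt q\,\log q}\Big)\le|f_y-cap|_1\le(K+2)\Delta m\le\frac{8(K+2)\Delta T}q.$$
Thus $\Delta=\Omega(\sqrt q/(K\log q))$. Substituting (2) gives the stated bound, and Theorem 4.3 gives the probability. ∎

For the integrality gaps we need explicit unsatisfiable instances. The five 4-element subsets of a 5-element set cannot all be balanced, since equal sums on all five would force all five signs to be equal. Any disjoint union of copies of this instance is therefore $\frac15$-unsatisfiable, with $\beta=4$.

*Proof of Theorems 1.1 and 1.2:* Take $h=\lceil4/\gamma\rceil$. For large $w$, the gap in Theorem 5.4 exceeds $w^{1/2-\gamma}$. The instance with five sets gives Theorem 1.1.

For Theorem 1.2, take an instance from Theorem 2.1 with $N$ large, and set $w=N$. The routing instance has polynomial size and satisfies $w_{\min}\ge w\ge n^c$. If the set splitting instance is satisfiable, the assumed algorithm finds a routing of width at most $w+w^{1/2-\gamma}$. Otherwise, with probability at least $19/20$, no such routing exists. This puts NP in BPP. ∎

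*Proof of Theorem 1.3:* Take $w=\lceil\log^AN\rceil$ and $h=\lfloor\frac14\log\log N\rfloor$. Then $9^h\le(\log N)^{0.8}$, so $N\le n\le N^{1+o(1)}$ and $w=\Theta(\log^An)$. Moreover $w^{3/h}=2^{O(A)}$, so the gap in Theorem 5.4 is $\Omega(\sqrt w/\log^2w)$. The disjoint unions above give the integrality gap, and Theorem 2.1 gives the hardness as before. ∎

## 6 Two applications

We first consider channel width on a chip with two wiring layers and obstacles. The graph is a subgraph of a grid with two layers, and an edge between the layers is called a *via*. Our instances use one layer only horizontally and the other only vertically.

**Theorem 6.1** Theorem 5.4 holds with a graph of maximum degree three that is a subgraph of a two-layer grid.

*Proof:* Take a grid with a row for each node of $G$ and a column for each edge of $G$. In the lower layer, keep every row. In the column of an edge $e=xx'$, keep the segment of the upper layer between rows $x$ and $x'$, together with the vias at its two ends. Call this path $Q_e$. The resulting graph has maximum degree three and $O(nm)$ nodes. Place the ends of each long wire anywhere on the rows of its original ends. Place the ends of the short wires for $e$ at the ends of $Q_e$.

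A canonical routing in $G$, integral or fractional, gives a routing in the grid with the same load on $Q_e$ as on $e$. Row $x$ carries only long wires that visit $x$, so its edges have load at most $8q\le w$. Conversely, contracting the rows gives a subdivision of $G$. So every routing in the grid, integral or fractional, gives a routing of the same kind in $G$ of no greater width. ∎

The size grows only polynomially, so the proofs of Theorems 1.1–1.3 apply with different constants. This proves Theorem 1.4.

The second application is to throughput. We keep only the long wires, use $cap$ as the capacity function, and delete the edges of capacity zero. We must check that the remaining capacities are large.

**Lemma 6.2** For fixed $h$, with probability tending to one as $w\to\infty$, every nonzero value of $cap$ is at least $q^{1-2/h}$.

*Proof:* Edges outside the switches have capacity at least $q/2$. The capacity of an edge in a switch is at least the number of lines of that switch through it.

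An edge between layers $j-1$ and $j$ of a switch lies on the line $(a,a')$ exactly when the last $\rho-j$ bits of $a$, the first $j-1$ bits of $a'$, and the bits $r_a$ and $r'_{a'}$ take prescribed values. The conditions on the bits of $a$ and $a'$ define two classes whose sizes, $2^{j-1}$ and $2^{\rho-j}$, have product $q$. The conditions on $r_a$ and $r'_{a'}$ select a random subset of each class.

For fixed $h$, there are polynomially many classes in $H_h$. By the Chernoff bound, with probability tending to one, each such subset of a class of size at least $q^{1/h}$ contains at least a quarter of the class. A nonempty subset of a smaller class contains at least a $q^{-1/h}$ fraction of it. So for large $q$, an edge that lies on some line of the switch lies on at least $q^{1-2/h}$ of them. ∎

*Proof of Theorem 1.5:* Choose a constant $h$ with $(1-2/h)(1/2+\gamma)>1/2+4/h$. Take an instance from Theorem 2.1 with $N$ large, and set $w=N$. With probability at least $9/10$, the harness is sensitive and the smallest capacity satisfies $u\ge q^{1-2/h}\ge n^c$. Assume that this is so.

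In the satisfiable case, Lemma 5.3 routes all $k$ wires. In the unsatisfiable case, suppose a routing respects the capacities and omits a fraction $\varphi$ of the wires. Apply Theorem 3.2 in $G$ with $\Phi=0$ and $\Lambda=\varphi T$. Together with Lemma 5.3, it gives
$$\varphi=\Omega\Big(\frac1{K\sqrt q\,\log q}\Big).$$
For large $q$ this implies $\varphi\ge q^{-1/2-4/h}>u^{-1/2-\gamma}$. An algorithm with the stated approximation factor would therefore distinguish the two cases. ∎
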